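# Oracle Inequalities for Randomized Mixture Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A randomized mixture model (MM) draws its components at random and estimates only their weights, so that fitting it is a convex problem. We show that such models compete with the best normal mixture whose $k$ components are chosen freely. The dimension is fixed, the loss is the squared Hellinger distance, and nothing is assumed about the density that generates the data. We first study the estimator of Nguyen, Wang and McLachlan, whose centers are resampled from the data. With log-uniform bandwidths and $k\cdot\mathrm{polylog}$ components, it matches every axis-aligned mixture with weights at least $1/k$, up to a constant factor and a nearly minimax remainder. We then give a polynomial-time greedy version that needs no lower bound on the weights. Against spherical mixtures with unequal variances, it uses $k\cdot\mathrm{polylog}$ components and is nearly minimax. Against mixtures with general covariance matrices, it uses $\mathrm{poly}(k)\cdot\mathrm{polylog}$ components and converges at a nearly parametric rate. No separation is required, and the range of the parameters enters only through its logarithm.

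# 1 Introduction

Randomized neural networks, such as the random vector functional-link networks of [10] and the stochastic configuration networks (SCNs) of [19], sample their hidden parameters and train only the output layer. This replaces a hard optimization problem by an easy one. The central question about them is how much accuracy is given up in exchange.

Nguyen, Wang and McLachlan [16] brought the idea to density estimation. Given independent observations $X_1,\dots,X_N$ from a probability density function (PDF) $f$ on $\mathbb R^d$, they fit the randomized mixture model (MM)

$$f_\alpha(x)=\sum_{i=1}^n\alpha_i\prod_{l=1}^d W_{il}\,\phi(W_{il}x_l-W_{il}Y_{il}).\tag{1}$$

The centers $Y_i$ and inverse bandwidths $W_{il}$ are random, and only the probability vector $\alpha$ is estimated, by the expectation-maximization (EM) algorithm. They studied consistency for fixed $n$ and left two problems open: a theory in which $n$ grows with $N$, and a greedy procedure in the manner of SCNs.

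We solve both problems for the normal kernel. Our benchmark is the best $k$-component normal mixture, with all of its parameters trained. Sampling arguments and the greedy method of [11] guarantee a squared approximation error of order $1/n$. Balanced against an estimation error of order $n/N$, this yields only $N^{-1/2}$. To approach the parametric order $k/N$, random components must approximate the benchmark almost exponentially fast, and with nonnegative weights.

The closest earlier results are as follows. Nearly optimal robust estimators of normal mixtures exist in every dimension, but take time exponential in $k$ [3]. For a known common covariance matrix, the nonparametric maximum likelihood estimator (MLE) has risk $k/N$ up to logarithms. Its extension to unequal covariances loses a power of the ratio between the largest and smallest scales [17]. For axis-aligned mixtures in fixed dimension, [5] reaches total variation error $\epsilon$ with $O(k/\epsilon^3)$ components. The convex method of [7] allows general covariances and high dimension, at a cost exponential in a power of the reciprocal of the smallest weight.

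Sharper efficient results are known on the line. Piecewise polynomial estimators are nearly optimal in total variation [1] and in Hellinger distance [8]. Liu, Li and Moitra [12] return an actual mixture of $k\cdot\mathrm{polylog}$ normal PDFs, with a total variation guarantee. The normal mixture bounds of [8] and [12] multiply the misspecification error by logarithmic factors. Our results hold in every fixed dimension, return normal mixtures, and multiply that error by a constant. For $d\ge2$ and widely differing scales, we know of no earlier polynomial-time estimator that competes with the benchmark using a number of components polynomial in $k$ and polylogarithmic in the inverse accuracy.

Write $\phi_{y,\Sigma}$ for the normal PDF with mean $y$ and covariance $\Sigma$, $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $f(T)=\int_Tf$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change between occurrences. For nonnegative integrable functions, let $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Then $h$ is a metric, and

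$$h^2(f,g)\le\int|f-g|,\qquad \big(\sqrt{f(T)}-\sqrt{g(T)}\big)^2\le\int_T(\sqrt f-\sqrt g)^2.\tag{2}$$

If $f$ is a PDF and $q\ge0$, the triangle inequality also gives

$$h\big(f,\,q/{\textstyle\int}q\big)\le2h(f,q),\tag{3}$$

where any PDF may stand for $q/\int q$ when $q=0$.

Section 2 states the results and develops the approximation theory. Section 3 treats estimation of the weights, Section 4 constructs and analyzes the greedy procedure, and Section 5 concludes.

# 2 Main Results

Throughout, $N\ge2$ and $\omega\ge2$. In (1), let $\phi$ be the standard normal PDF. Draw the $Y_i$ with replacement from the sample, as in [16, Sec. 4.3], and draw the $W_{il}$ independently from a PDF $p_W$ on $(0,\infty)$. Let $\hat f$ be the result of at least $N/n$ EM iterations, started from equal weights. With $\lceil N/n\rceil$ iterations and $n\le N$, this takes $O(N^2)$ operations.

**Theorem 1.** *Let $f$ be any PDF and let $n\le N$. Let $g=\sum_j\pi_j\phi_{\mu_j,\Sigma_j}$ be any finite mixture with $\Sigma_j=\mathrm{diag}(\sigma_{j1}^2,\dots,\sigma_{jd}^2)$. Put*

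$$\kappa_j=\prod_{l=1}^d\ \inf_{1\le u\sigma_{jl}\le\sqrt2}u\,p_W(u),\qquad R_n(g)=\sum_j\pi_j\exp\big\{-c\,(n\pi_j\kappa_j)^{1/(4d+1)}\big\}.$$

*Then:*

*(a) $\ \mathbb E\min_\alpha h^2(f,f_\alpha)\le C\{h^2(f,g)+R_n(g)\}$.*

*(b) $\ \mathbb E\,h^2(f,\hat f)\le C\{h^2(f,g)+R_n(g)+n(\log N)/N\}$.*

For the target and the uniform bandwidth law in Simulation 2 of [16], every $\kappa_j$ is positive. A suitable $n$ of order $(\log N)^5$ therefore gives risk $O((\log N)^6/N)$. A log-uniform law makes the bound uniform over a wide range of scales.

**Corollary 1.** *Let $\log W_{il}$ be uniform on $[0,\log2\omega]$, and suppose that $n=\lceil Ck(\log N)^{4d+1}(\log2\omega)^d\rceil\le N$. For every PDF $f$,*

$$\mathbb E\,h^2(f,\hat f)\le C\inf_gh^2(f,g)+C\,\frac{n\log N}{N},$$

*where $g$ ranges over the axis-aligned normal mixtures with arbitrary means, standard deviations in $[1/\omega,1]$, and weights at least $1/k$.*

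*Proof.* Here $\kappa_j=(\log2\omega)^{-d}$, so that $R_n(g)\le1/N$. □

The condition on the weights reflects a real limitation of resampling: an isolated component of weight $1/n$ receives no center with probability bounded away from zero. The greedy procedure removes the condition.

Let $\mathcal G_k$ be the class of mixtures of at most $k$ normal PDFs, with arbitrary weights, means in $[0,1]^d$, and covariance eigenvalues in $[\omega^{-2},1]$. Any bounded range of parameters takes this form after a change of origin and units. Let $\mathcal S_k\subset\mathcal G_k$ consist of the mixtures whose components are spherical, each with its own variance. We count real arithmetic, elementary functions, and draws from fixed distributions at unit cost.

**Theorem 2.** *Consider either of the following cases:*

*(a) $\mathcal M=\mathcal S_k$ and $n=k\log^C(N\omega)$;*

*(b) $\mathcal M=\mathcal G_k$ and $n=\{k\log(N\omega)\}^C$.*

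*If $n\le N$, then the procedure of Section 4.2 runs in time polynomial in $N$ and returns a mixture $\hat f$ of at most $n$ normal PDFs such that, for every PDF $f$,*

$$\mathbb E\,h^2(f,\hat f)\le C\inf_{g\in\mathcal M}h^2(f,g)+\frac nN.$$

The minimax risk over $k$-component normal mixtures is at least $ck/N$, even for a known common covariance matrix [17, Lem. 2.4]. The remainders in Corollary 1 and Theorem 2(a) are within logarithmic factors of this order. It is not necessary to know $k$.

**Corollary 2.** *A single polynomial-time estimator, which does not depend on $k$, satisfies $\mathbb E\,h^2(f,\hat f)\le C\{\inf_{g\in\mathcal M}h^2(f,g)+n/N\}$ for every $f$, every $k$, and both cases of Theorem 2.*

## 2.1 Approximation by Random Components

A normal vector is the endpoint of a Brownian path. We stop the path at a moment when the conditional law of its endpoint is one of the available components. The stopping probabilities are then mixture weights, and they are automatically nonnegative. The device is adapted from the discretization of Brownian motion by Lyons and Sullivan [13]. A different approach to positive weights on random nodes, for quadrature, appears in [15].

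**Lemma 1.** *Let $\mathcal D$ be a finite list of normal PDFs, let $\Delta>0$, and let $\mathbb T\subset[0,1-\Delta)$ be a set of times that are at least $\Delta$ apart. Let $B$ be a standard Brownian motion in $\mathbb R^d$. Say that $s\in\mathbb T$ is served if $\mathcal D$ contains some $\phi_{y,V}$ with*

$$|y-B_s|^2\le\Delta,\qquad(1-s-2\Delta/3)I\preceq V\preceq(1-s-\Delta/3)I.\tag{4}$$

*There is a nonnegative linear combination $q$ of $\mathcal D$ such that $q\le\phi_{0,I}$ and, for every $r>0$,*

$$\int(\phi_{0,I}-q)\le\mathbb P(\text{fewer than $r$ times are served})+e^{-cr}.$$

*Proof.* At a served time $s$, take the first $\phi_{y,V}$ that satisfies (4), and put $V'=V-(1-s-\Delta)I$. The eigenvalues of $V'$ lie in $[\Delta/3,2\Delta/3]$. With $a=|x-y|/\sqrt\Delta$,

$$\frac{\phi_{y,V'}(x)}{\phi_{B_s,\Delta I}(x)}\le3^{d/2}\exp\Big\{\frac{(a+1)^2}2-\frac{3a^2}4\Big\}\le3^{d/2}e^{3/2}=:\frac1{c_0}.$$

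If the path is not yet marked, mark it with $\phi_{y,V}$ at time $s+\Delta$, with probability $c_0\phi_{y,V'}(B_{s+\Delta})/\phi_{B_s,\Delta I}(B_{s+\Delta})$. The decision uses an independent uniform variable and does not alter the path.

Given the history up to time $s$, this mark is made with probability $c_0$. Given also that it is made, $B_{s+\Delta}$ has PDF $\phi_{y,V'}$, and so $B_1$ has PDF $\phi_{y,V}$. Hence

$$q=\sum_{\phi_{y,V}\in\mathcal D}\mathbb P(\text{the mark is }\phi_{y,V})\,\phi_{y,V}$$

is the density of the law of $B_1$ restricted to marked paths. Thus $q\le\phi_{0,I}$, and the missing mass is the probability of no mark. The probability of passing at least $r$ served times unmarked is at most $(1-c_0)^r$. □

*Proof of Theorem 1(a).* The centers come from $f$, which may have little mass where $g$ has much. Let $D=\{f<g/4\}$, so that $g(D)\le4h^2(f,g)$. Fix $j$, and put $b_j=\phi_{\mu_j,\Sigma_j}(D)$ and $M=\lfloor(n\pi_j\kappa_j)^{1/(4d+1)}\rfloor$. It suffices to find a nonnegative combination $q_j\le\phi_{\mu_j,\Sigma_j}$ of the random components with

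$$\mathbb E\int(\phi_{\mu_j,\Sigma_j}-q_j)\le C(b_j+e^{-cM}).\tag{5}$$

Indeed, $\sum_j\pi_jb_j=g(D)$, and we can then apply (2) and (3) to $\sum_j\pi_jq_j$. If $M<2$, take $q_j=0$.

Otherwise, shift and scale the coordinates so that the $j$th component is $\phi_{0,I}$. Let $B$ be independent of the random components, and let $\Delta=1/(8M^2)$. Let $\mathbb T$ consist of two blocks, each of $M$ times with spacing $\Delta$, that start at $1/(8M)$ and at $1/4$.

Call a point $z$ *deficient* if $D$ covers more than half of the volume of the ball with center $z$ and radius $\sqrt\Delta$. Let $U$ be uniform on the centered ball of that radius. For $0<s\le1/2$, we have $|x-U|^2/(2s)\ge|x|^2/2-\Delta$. The PDF of $B_s+U$ is thus at most $Cs^{-d/2}\phi_{0,I}$, and

$$\mathbb P(B_s\text{ is deficient})\le2\,\mathbb P(B_s+U\in D)\le Cs^{-d/2}b_j.$$

Let $E_1$ and $E_2$ be the events that more than half of the positions in the first and second block, respectively, are deficient. Markov's inequality gives $\mathbb P(E_1)\le CM^{d/2}b_j$ and $\mathbb P(E_2)\le Cb_j$. With $s_0=1/(4M)$, define

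$$E_3=\Big\{\sup_{s\le s_0}|B_s|>1\Big\},\qquad E_4=\Big\{\sup_{s_0\le s\le3/8}|B_s-B_{s_0}|^2>\tfrac d2\log M\Big\}.$$

Doob's inequality, applied to $\exp(M|B_s|^2)$ and to $\exp(|B_s-B_{s_0}|^2)$, gives $\mathbb P(E_3)\le Ce^{-M}$ and $\mathbb P(E_4)\le CM^{-d/2}$. The events $E_1$ and $E_4$ are independent. Therefore $E_2\cup E_3\cup(E_1\cap E_4)$ has probability at most $C(b_j+e^{-M})$.

Outside this event, one of the blocks has at least $M/2$ positions $z$ that are not deficient and satisfy $|z|\le1+\sqrt{(d/2)\log M}$. On the ball of radius $\sqrt\Delta$ about such a point, $\phi_{0,I}\ge cM^{-d/2}$. Since $f\ge\pi_j\phi_{0,I}/4$ outside $D$, the ball has probability $p\ge c\pi_jM^{-3d/2}$ under $f$.

The covariance condition in (4) asks each $\log(\sigma_{jl}W_{il})$ to lie in a subinterval of $[0,\log\sqrt2]$ of length at least $\Delta/6$. This has probability $p'\ge\kappa_j(\Delta/6)^d$. By the Chernoff bound for the number of observations in the ball, the corresponding time is unserved with probability at most

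$$e^{-Np/8}+e^{-npp'/2}\le2\exp(-cn\pi_j\kappa_jM^{-7d/2})\le2e^{-cM}.$$

A union bound over the times, and Lemma 1 with $r=M/2$, give (5). □

# 3 Density Estimation

In this section, $\phi_1,\dots,\phi_n$ are any fixed positive PDFs and $f_\alpha=\sum_i\alpha_i\phi_i$. Write $\mathbb P_N$ for the empirical measure and $l_N(\alpha)=\mathbb P_N\log f_\alpha$.

## 3.1 Expectation-Maximization Algorithm

The iteration is $\alpha_i^{(r+1)}=\alpha_i^{(r)}\,\mathbb P_N(\phi_i/f_{\alpha^{(r)}})$, with $\alpha_i^{(0)}=1/n$. The following rate is classical (cf. [9]).

**Lemma 2.** *For $r\ge1$, $\ \max_\alpha l_N(\alpha)-l_N(\alpha^{(r)})\le(\log n)/r$.*

*Proof.* A maximizer $\alpha^*$ satisfies $\mathbb P_N(\phi_i/f_{\alpha^*})=1$ whenever $\alpha_i^*>0$. By Jensen's inequality,

$$\sum_i\alpha_i^*\log\frac{\alpha_i^{(s+1)}}{\alpha_i^{(s)}}\ge\sum_i\alpha_i^*\,\mathbb P_N\Big(\frac{\phi_i}{f_{\alpha^*}}\log\frac{f_{\alpha^*}}{f_{\alpha^{(s)}}}\Big)=l_N(\alpha^*)-l_N(\alpha^{(s)}).$$

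Summed over $s<r$, the left-hand side is at most $\log n$. The right-hand side is nonincreasing in $s$, because EM never decreases the likelihood. □

## 3.2 Risk of the Maximum Likelihood Estimator

Baraud and Birgé [4] showed that the MLE over a convex model is robust in Hellinger distance. We need a version for EM iterates. For positive PDFs $u$ and $v$, put

$$\psi(u,v)=\frac{\sqrt u-\sqrt v}{\sqrt u+\sqrt v}=\tanh\Big(\frac14\log\frac uv\Big).$$

In our normalization, [4, Prop. 3] gives, for every PDF $f$,

$$\int f\psi(u,v)\ge\tfrac3{16}h^2(f,v)-2h^2(f,u),\qquad\int f\psi^2(u,v)\le3\{h^2(f,u)+h^2(f,v)\}.\tag{6}$$

**Lemma 3.** *Let $n\le N$. Suppose that the observations are independent with PDF $f$, except that up to $n$ of them may be fixed points. Let $\hat f$ be the result of at least $N/n$ EM iterations. For every $\xi>0$, with probability at least $1-e^{-\xi}$,*

$$h^2(f,\hat f)\le C\Big\{\min_\alpha h^2(f,f_\alpha)+\frac{n\log N+\xi}N\Big\}.$$

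*Proof.* For $a>0$,

$$2\,\frac{a-1}{a+1}\le\log\frac{1+a^2}2.$$

For $a\ge1$, the quantity $\log a$ lies between the two sides. For $a\le1$, the quantity $(a^2-1)/(a^2+1)$ does. Let $u$ be a mixture that attains the minimum. Since $(u+\hat f)/2$ belongs to the model, Lemma 2 gives

$$2\,\mathbb P_N\psi(u,\hat f)\le\mathbb P_N\log\frac{u+\hat f}{2\hat f}\le\frac{n\log n}N.$$

Round each weight of $\hat f$ up to a multiple of $1/N$, and normalize. The resulting PDF $v$ lies in a fixed set of size at most $(N+1)^n$, and satisfies $\hat f\le(1+n/N)v$ and $h^2(\hat f,v)\le2n/N$. Because $\tanh$ is increasing and 1-Lipschitz, $\mathbb P_N\psi(u,v)\le Cn(\log N)/N$. As $|\psi|\le1$, a bound of this form still holds after the fixed observations are replaced by independent draws from $f$.

Put $\zeta=\{n\log(N+1)+\xi\}/N$. Bernstein's inequality, (6), and a union bound over $v$ show that, with probability at least $1-e^{-\xi}$,

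$$\tfrac3{16}h^2(f,v)\le2h^2(f,u)+C\zeta+C\sqrt{\zeta\{h^2(f,u)+h^2(f,v)\}}.$$

Solving for $h^2(f,v)$ proves the lemma. □

*Proof of Theorem 1(b).* Condition on the bandwidths, the resampled indices, and the observations at those indices. The components are then fixed, and the other observations remain independent with PDF $f$. Integrate the tail bound of Lemma 3, and apply Part (a). □

# 4 Greedy Estimation

The procedure keeps a set of points, called anchors, that determine the size and shape of the random components at each location. In each round it fits a randomized MM, and adds an anchor at a random place where the fit is poor. This follows the spirit of SCNs [19] and of $k$-means++ seeding [2].

We do not show that a round reduces the error. We show instead that, while the error is large, much of it lies where the anchors fail to resolve the benchmark. Only a limited number of anchors can ever be placed there.

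Fix a benchmark $g\in\mathcal M$. Let $m=\lceil C_0\log(N\omega)\rceil$, where $C_0$ is a sufficiently large constant. Until the last step of the proof of Theorem 2, the constants $c$ and $C$ do not depend on $C_0$. A quantity is *negligible* if it is at most $(Nm)^Ce^{-cm}$, and hence at most $1/N$. A point $x$ is *typical* for $\phi_{y,\Sigma}$ if $(x-y)^\top\Sigma^{-1}(x-y)\le m$. The remaining points have negligible probability under $\phi_{y,\Sigma}$.

## 4.1 Anchors and Cells

A *gauge* is a pair $(P,\delta)$ of one of two kinds.

- For a finite set $F$, take $P=I$ and $\delta(x)=\max\{\mathrm{dist}(x,F),1/\omega\}$.
- For a hyperplane $F$, take the same formula for $\delta$, and let $P$ be the orthogonal projection onto the normal direction.

In both cases, $\delta(Px)=\delta(x)$ and $|\delta(x+z)-\delta(x)|\le|Pz|$. For a finite family $\Gamma$ of gauges, define

$$\|z\|_x=\max_\Gamma\frac{|Pz|}{\delta(x)},\qquad H(x)=\sum_\Gamma\frac P{\delta(x)^2}.$$

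For hyperplanes, $H$ is a truncated form of the Dikin metric from interior-point optimization. We have $\|z\|_x^2\le z^\top H(x)z\le|\Gamma|\,\|z\|_x^2$. If $\|x'-x\|_x\le\gamma\le1/2$, then every ratio $\delta(x')/\delta(x)$ lies in $[1-\gamma,1+\gamma]$, so that

$$(1+\gamma)^{-2}H(x)\preceq H(x')\preceq(1-\gamma)^{-2}H(x).\tag{7}$$

Let $\mathbb B=[-3m,3m]^d$. An *anchor set* is a finite set $A\subset\mathbb B$ that contains $0$. In Case (a), $\Gamma$ consists of the single gauge of $A$. In Case (b), put $A^+=A+\{0,e_1/\omega,\dots,e_d/\omega\}$, where the $e_l$ are the coordinate vectors, and let $\Gamma$ consist of the gauges of all hyperplanes affinely spanned by points of $A^+$. These include the coordinate hyperplanes. In both cases $H$ increases with $A$, and

$$\delta(x)\le Cm,\qquad|z|\le Cm\|z\|_x\qquad(x\in\mathbb B).\tag{8}$$

The benchmark has gauges of its own, which we mark with a star and use only in the analysis. In Case (a), take the gauge of its set of means. In Case (b), take the $d$ hyperplanes through each mean that are orthogonal to the principal axes of that component. If $x$ is typical for a component $\phi_{\mu,\Sigma}$ of $g$, then each associated $\delta^*(x)$ is at most $\sqrt m$ times the corresponding standard deviation. Hence, for all $z$,

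$$z^\top\Sigma^{-1}z\le dm\,(\|z\|^*_x)^2\le m^2(\|z\|^*_x)^2.\tag{9}$$

Define the *unresolved region* $\Omega$ by

$$\rho(x)=\sup_{z\ne0}\frac{\|z\|_x^*}{\|z\|_x},\qquad\Omega=\{x\in\mathbb B:\rho(x)\ge m/2\}.$$

If $\|x'-x\|_x\le\gamma\le1/2$, then

$$\frac1{\rho(x')}\le\frac{1/\rho(x)+\gamma}{1-\gamma}.\tag{10}$$

To see this, take a benchmark gauge for which $a=\sup_z|P^*z|/\|z\|_x$ equals $\rho(x)\delta^*(x)$. Moving from $x$ to $x'$ increases $\delta^*$ by at most $\gamma a$, and leaves the supremum at least $(1-\gamma)a$.

We next partition $\mathbb B$, up to boundaries, into convex polytopes within each of which $\|x'-x\|_x\le\gamma$ for all $x$ and $x'$.

For the gauge of a finite set $F\subset\mathbb B$, and $m^{-4}\le\gamma\le1$, repeatedly split any cube that fails the condition into $2^d$ equal cubes, starting from $\mathbb B$. The parent of each final cube $Q$ fails the condition, so

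$$\delta(x)\le4\,\mathrm{diam}(Q)/\gamma\qquad(x\in Q).\tag{11}$$

Consequently there are at most $m$ sizes of cubes, and at most $C|F|\gamma^{-d}$ cubes of each size.

For hyperplane gauges, cut $\mathbb B$ parallel to each hyperplane at the signed distances $\pm s_i$, where $s_0=0$ and $s_{i+1}=s_i+\gamma\max\{s_i,1/\omega\}$. This takes at most $Cm/\gamma$ cuts per gauge. Triangulating the arrangement by a fixed rule gives at most $C(|\Gamma|m/\gamma)^d$ simplices [14, Sec. 6.5].

The *cells* are the parts obtained from the anchor gauges with $\gamma=m^{-4}|\Gamma|^{-1/2}$. Within a cell,

$$(x'-x)^\top H(x)(x'-x)\le m^{-8}.\tag{12}$$

The *tiles* are the parts obtained from the benchmark gauges with $\gamma=m^{-2}$. Cells and tiles have at most $2d$ facets. For a cell $Q$, let $x_Q$ be its centroid, and let $J(Q)$ be the number of tiles that share interior points with it.

## 4.2 The Algorithm

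For $t\in\{0,\dots,m\}$, call $\phi_{y,\Sigma}$ *$t$-admissible* if

$$\max_l|y_l|\le m+t,\qquad e^{-t/m}m^4H(y)\preceq\Sigma^{-1}\preceq e^{t/m}m^6H(y).$$

The routine $\mathrm{Fit}(A,t)$ draws $m^{20d^2}$ independent pairs $(U,V)$, uniformly from $\{|U|\le1,\ 0\preceq V\preceq I\}$. For each cell $Q$, it forms the PDFs $\phi_{U,V}$ in fixed affine coordinates in which $x_Q=0$ and $H(x_Q)=I$. It keeps those that are $t$-admissible, together with the admissible PDF $\phi_{0,m^{-5}H(0)^{-1}}$. It then fits their weights by $N$ EM iterations.

Put $\eta=\sqrt{m/N}$. Start from $A=\{0\}$, and repeat the following round $S$ times.

1. Draw $t$ uniformly from $\{1,\dots,m\}$, and compute $v=\mathrm{Fit}(A,t)$.
2. Simulate $N$ points from $v$, with empirical measure $\mathbb P_N'$. For each cell, compute
$$r(Q)=\max_T\Big(\big|\sqrt{\mathbb P_N(T)}-\sqrt{\mathbb P'_N(T)}\big|-2\eta\Big)_+^2,$$
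where $T$ ranges over the intersections of $Q$ with at most $4d$ half-spaces.
3. Draw a cell $Q$ with probability proportional to $r(Q)$, or take the first cell if all scores vanish. Add $x_Q$ to $A$.

The output is $\hat f=\mathrm{Fit}(A,m)$. Differences of root counts, as in Step 2, were used on intervals in [8].

We take $S=km^{C_1}$ in Case (a) and $S=(km)^{C_1}$ in Case (b), with an integer $C_1$ fixed in Section 4.5. Let $n_0$ be a deterministic bound, valid for all runs and all $g\in\mathcal M$, on $S$, $|\Gamma|$, the number of components in a fit, and $m^{d(d+3)+1}\sum_QJ(Q)$. The counts above allow

$$n_0=km^C\ \text{ in Case (a)},\qquad n_0=(km)^C\ \text{ in Case (b)}.$$

In Case (a), this uses that overlapping cells and tiles are nested, so that $\sum_QJ(Q)$ is at most the number of cells plus the number of tiles.

We may assume that $n_0m\le N$. The running time is then polynomial in $N$, since the sets in Step 2 cut out only polynomially many subsets of the $2N$ points, and these can be enumerated.

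Let $\mathcal K(A,t)$ be the set of all mixtures, finite or continuous, of $t$-admissible PDFs. Define

$$\mathcal E(A,t)=\inf_{u\in\mathcal K(A,t)}h^2(g,u),\qquad\theta=h^2(f,g)+\frac{n_0m}N.$$

The error $\mathcal E(A,t)$ is nonincreasing in $t$.

**Lemma 4.** *In each call made by the algorithm, $v=\mathrm{Fit}(A,t)$ satisfies $h^2(f,v)\le C\{\mathcal E(A,t-1)+\theta\}$, except with negligible probability.*

*Proof.* Condition on everything before the call. Choose $u\in\mathcal K(A,t-1)$ with $h^2(g,u)\le\mathcal E(A,t-1)+1/N$. Let $\phi_{y,\Sigma}$ be one of its components, and let $Q$ be a cell containing $y$. Apply Lemma 1 in coordinates that standardize this component, with $\Delta=m^{-3}$ and $\mathbb T=\{0,\Delta,\dots,(m-1)\Delta\}$. Except with negligible probability, $|B_s|\le1$ on $\mathbb T$.

Any PDF that could serve one of these times then has precision between $\Sigma^{-1}$ and $(1+2m^{-2})\Sigma^{-1}$, and a center $y'$ with $\|y'-y\|_y\le Cm^{-2}$. By (7) and (8), it is $t$-admissible.

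In the coordinates attached to $Q$, we have $|y|\le m^{-4}$ and $cm^{-6}I\preceq\Sigma\preceq Cm^{-4}I$. The parameters that serve a given time therefore lie in the support of $(U,V)$, and they contain a ball of radius $cm^{-9}$. The parameter space has dimension at most $2d^2$, so each draw serves the time with probability at least $cm^{-18d^2}$. Hence all $m$ times are served, except with negligible probability.

Use Lemma 1 with $r=m$, and integrate over the components of $u$. This gives a nonnegative combination $q\le u$ of the retained PDFs for which $\mathbb E\int(u-q)$ is negligible. By Markov's inequality, $\int(u-q)\le1/N$ except with negligible probability. By (2) and (3), some mixture of the retained PDFs is then within squared distance $C\{\mathcal E(A,t-1)+\theta\}$ of $f$.

Now remove the conditioning. The retained PDFs are determined by $t$ and the pairs $(U,V)$, which are independent of the sample, and by the sequence of cells chosen earlier, which has at most $N^S$ possible values. Lemma 3 with $\xi=S\log N+m$, and a union bound over these sequences, complete the proof. □

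## 4.3 Localization of the Error

The next lemma joins the current fit on $\Omega$ to the benchmark elsewhere, without leaving the class of nonnegative mixtures. It relies on the fact that products of Gaussian functions are Gaussian, which was used for localization on the line in [12].

**Lemma 5.** *Let $t\le m-1$.*

*(a) If $A_0\subset A$ are anchor sets, then $\mathcal E(A,t+1)\le C\{\mathcal E(A_0,t)+1/N\}$.*

*(b) If $v\in\mathcal K(A,t)$, then $\mathcal E(A,t+1)\le C\{\int_\Omega(\sqrt g-\sqrt v)^2+1/N\}$.*

*Proof.* We first attach a random label to each point $x$. For each gauge $(P,\delta)$ of $A$, take an independent Brownian motion $B$, and put

$$\tau_l=2^{-l},\qquad Z_l=P(x+B_{\tau_l^2}),\qquad l=0,1,\dots$$

Stop at the first $l$ for which $\delta(Z_l)\ge2m^2\tau_l$. This happens by $l=m$, since $\delta\ge1/\omega$. The label $\lambda$ lists the stopped pairs $(Z,\tau)$, one for each gauge.

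The differences $Z_i-Z_l$, for $i<l$, are independent of $Z_l$ and do not involve $x$. The probability of stopping at $l$, given $Z_l=z$, is therefore free of $x$. It follows that $\lambda$ has a density of the form

$$\varpi(\lambda)\exp\Big\{-\sum_\Gamma\frac{|Px-Z|^2}{2\tau^2}\Big\},\tag{13}$$

where neither $\varpi$ nor the dominating measure depends on $x$.

Call $\lambda$ *compatible* with $x$ if, for every gauge,

$$|Px-Z|\le\sqrt m\,\tau,\qquad m^2\le\delta(x)/\tau\le5m^2.$$

For $x\in\mathbb B$, this fails with negligible probability. Indeed, suppose that $|B_{\tau_l^2}|\le\sqrt m\,\tau_l$ for all gauges and all $l\le m$. By (8), there is no stop at $l=0$. The stopping rule at the last two steps then gives $(2m^2-\sqrt m)\tau\le\delta(x)\le2(2m^2+\sqrt m)\tau$.

Now take any normal mixture $u$. Draw a component $\phi_{y,\Sigma}$, then a point $x$ from it, and then the label of $x$. By (13), given the component and the label, $x$ has a normal PDF $\phi_{y',\Sigma'}$ with

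$$\Sigma'^{-1}=\Sigma^{-1}+\sum_\Gamma P/\tau^2.$$

Call this the *refined component*. For any measurable set $\Lambda$ of labels, $u(x)\mathbb P(\lambda\in\Lambda\mid x)$ is a nonnegative mixture of refined components. Also, $x$ is typical for both the original and the refined component, except with negligible probability.

Suppose that $x$ is typical for the refined component, that $\lambda$ is compatible with $x$, and that

$$\max_l|x_l|\le m+t+\tfrac12,\qquad\Sigma^{-1}\preceq e^{(t+1/2)/m}m^6H(x).\tag{14}$$

Then

$$m^4H(x)\preceq\Sigma'^{-1}\preceq\big(e^{(t+1/2)/m}+25m^{-2}\big)m^6H(x),$$

and so $\|y'-x\|_x\le m^{-3/2}$. By (7) and (8), the refined component is $(t+1)$-admissible.

If $\phi_{y,\Sigma}$ is $t$-admissible for $A_0\subset A$, then (14) holds at all of its typical points. This follows from (7) and (8) for $A_0$, with $\gamma=Cm^{-3/2}$, and from the monotonicity of $H$ in the anchor set. Thus, when we refine a member of $\mathcal K(A_0,t)$ and delete the components that are not $(t+1)$-admissible, we lose negligible mass. Part (a) follows from (2) and (3).

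For Part (b), call a label *inner* if it is compatible with some $x_0\in\mathbb B$ for which $\rho(x_0)\ge m$. Let $\chi(x)$ be the probability that the label of $x$ is inner, and put

$$w=\chi v+(1-\chi)g.$$

This is a nonnegative mixture of refined components of $v$ with inner labels, and of refined components of $g$ with the other labels. Those from $v$ have already been treated.

If $x$ is typical for a component of $g$, then $\max_l|x_l|\le1+\sqrt m$. If its label is compatible with it and is not inner, then $\rho(x)<m$. Inequality (9) now gives $\Sigma^{-1}\preceq m^4H(x)$, so (14) holds. All but a negligible part of $w$ therefore consists of $(t+1)$-admissible components, and

$$\mathcal E(A,t+1)\le C\{h^2(g,w)+1/N\}.$$

Since $a\mapsto(\sqrt g-\sqrt a)^2$ is convex, $h^2(g,w)\le\int\chi(\sqrt g-\sqrt v)^2$. If $x\in\mathbb B$ is compatible with an inner label, then $\|x-x_0\|_{x_0}\le2m^{-3/2}$ for the corresponding $x_0$, and (10) gives $x\in\Omega$. Hence $\chi$ is uniformly negligible on $\mathbb B\setminus\Omega$. Both $g$ and $v$ have negligible mass outside $\mathbb B$, which completes the proof. □

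## 4.4 Detection of the Error

The error on $\Omega$ can be seen in the probabilities of simple sets. It is important that only a constant factor is lost here, since a larger loss would multiply the misspecification term.

**Lemma 6.** *Let $v\in\mathcal K(A,m)$. Each cell $Q$ can be cut into at most $m^{d(d+3)+1}J(Q)$ pieces, each an intersection of $Q$ with at most $4d$ half-spaces, such that*

$$\int_\Omega(\sqrt g-\sqrt v)^2\le C\sum_T\big(\sqrt{g(T)}-\sqrt{v(T)}\big)^2+\frac1N.$$

*The sum is over the pieces of the cells that meet $\Omega$.*

*Proof.* Let $K$ be the intersection of a cell and a tile, with nonempty interior. Form $g_K$ and $v_K$ by keeping, with their weights, the components of $g$ and $v$ that have a typical point in $K$. The mass discarded on $K$, summed over all $K$, is negligible.

If $x_1\in K$ is typical for a retained component $\phi_{y,\Sigma}$, then

$$(x-x_1)^\top\Sigma^{-1}(x-x_1)\le4m^{-2}\qquad(x\in K).$$

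For $g$, this follows from (9) and the definition of a tile. For $v$, it follows from admissibility, (7), and (12).

The quantities to be compared are invariant under affine changes of coordinates. By John's theorem, we may assume that $K$ contains the unit ball and lies in the centered ball of radius $d$. Then $\Sigma^{-1}\preceq4m^{-2}I$ and $y^\top\Sigma^{-1}y\le2m$. Consequently,

$$\Big|\log\frac{\phi_{y,\Sigma}(z)}{\phi_{y,\Sigma}(0)}\Big|\le Cm^{-1/2}\qquad(z\in\mathbb C^d,\ |z|\le2d).$$

Put $s=g_K(0)+v_K(0)$ and $w=g_K-v_K$. On $K$, the sum $g_K+v_K$ lies in $[s/2,2s]$. By Cauchy's estimates along complex lines, the Taylor polynomial $p$ of $w$ of degree $m$ satisfies $|w-p|\le2^{1-m}s$ on $K$.

The Markov inequality of [20] bounds the gradient of a polynomial of degree at most $m$ on a convex body by $4m^2$ times its supremum there, divided by the minimal width of the body. Thus $|\nabla p|\le2m^2\max_K|p|$ on $K$. It follows that $|p|$ is at least half of its maximum on a homothetic copy of $K$ of ratio $cm^{-2}$ inside $K$. Hence $\max_K|p|\le Cm^d\|p\|$, where $\|\cdot\|$ is the $\mathcal L_2(K)$ norm.

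Cut $K$ into pieces by a cubical grid of side $m^{-d-3}$, and let $\Pi$ average a function over each piece. The last two bounds give $\|p-\Pi p\|\le C\|p\|/m\le\|p\|/2$. Therefore

$$\|w\|\le2\|\Pi w\|+C2^{-m}s.$$

For positive $a$ and $b$, the ratio of $(\sqrt a-\sqrt b)^2$ to $(a-b)^2/(a+b)$ lies in $[1/2,1]$. Applying this to the densities and to the masses of the pieces, we obtain

$$\int_K(\sqrt{g_K}-\sqrt{v_K})^2\le C\sum_{T\subset K}\big(\sqrt{g_K(T)}-\sqrt{v_K(T)}\big)^2+C4^{-m}\{g(K)+v(K)\}.$$

Sum over the sets $K$ in the cells that meet $\Omega$. Restore the discarded components on both sides, using (2) and the triangle inequality. □

## 4.5 Convergence of the Algorithm

**Lemma 7.** *Whatever cells are chosen, and however many rounds are run, the sum of $J(Q)$ over the rounds in which the chosen cell $Q$ meets the current $\Omega$ is at most $L$. Here $L=km^C$ in Case (a), and $L=(km)^C$ in Case (b).*

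*Proof.* In such a round, (10) gives $\rho\ge m/4$ throughout $Q$. Write $a=x_Q$.

In Case (a), $\rho=\delta/\delta^*$, so $\delta^*(x)\le5\delta(a)/m$ for all $x\in Q$. In particular, $1/\omega\le5\delta(a)/m$. A benchmark mean $\mu$ that is nearest to some $x\in Q$ lies within $6\delta(a)/m$ of $a$. Adding the anchor $a$ therefore at least halves $\delta(\mu)$.

By (11), every tile that overlaps $Q$ is within $4m^2$ times its own diameter of such a mean. Thus $J(Q)$ is at most $Cm^{2d+1}$ times the number of means at which $\delta$ is halved. Each $\delta(\mu)$ is nonincreasing and lies in $[1/\omega,\sqrt d]$, so it is halved at most $m$ times. We may take $L=Ckm^{2d+2}$.

In Case (b), there are at most $(km)^C$ tiles, so it suffices to bound the number of these rounds. Since $\rho(a)\ge m/4$, some benchmark hyperplane, with signed distance function $\ell$, satisfies

$$\sup_z\frac{|\nabla\ell\cdot z|}{\|z\|_a}\ge\frac m4\,\delta^*(a).\tag{15}$$

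Choose $b\in\{2^i/\omega:i\ge0\}$ with $\delta^*(a)\le b<2\delta^*(a)$, and charge the round to the pair $(\ell,b)$. There are at most $kdm$ pairs.

For a fixed pair, consider the largest volume of a simplex with vertices in $A^+\cap\{|\ell|\le2b\}$. After the first charge, this set contains a translate of $\{0,e_1/\omega,\dots,e_d/\omega\}$. From then on, the largest volume is nondecreasing and lies between $\omega^{-d}/d!$ and $(Cm)^d$. We show that every later charge doubles it.

Take a largest simplex, with vertices $a_0,\dots,a_d$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Replacing $a_i$ by a point $x$ multiplies the volume by $|\beta_i(x)|$. Maximality thus gives $|\beta_i|\le1$ on the translate just mentioned, and so $|\nabla\beta_i|\le2\sqrt d\,\omega$.

Suppose that $|\beta_i(a)|\le2$ for all $i$. The hyperplanes $\{\beta_i=0\}$ are among those of $\Gamma$, so

$$|\nabla\beta_i\cdot z|\le\max\{|\beta_i(a)|,|\nabla\beta_i|/\omega\}\,\|z\|_a\le2\sqrt d\,\|z\|_a.$$

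Since $\ell=\sum_i\ell(a_i)\beta_i$ and $|\ell(a_i)|\le2b$, the left-hand side of (15) is at most $C\delta^*(a)$. This is impossible for large $m$. Hence some $|\beta_i(a)|$ exceeds $2$, and adding $a$ doubles the largest volume. Each pair is therefore charged at most $m$ times. □

*Proof of Theorem 2.* We use the relative deviation inequality [6, Thm. 5.1], in the form of [8, Cor. 4]. For $N$ independent draws from a PDF $f$ and a class of sets of Vapnik-Chervonenkis dimension $\nu$, with probability at least $1-\epsilon$,

$$\sup_T\big|\sqrt{\mathbb P_N(T)}-\sqrt{f(T)}\big|\le8\sqrt{\frac{\nu\log(2N+1)+\log(8/\epsilon)}N}.$$

Intersections of at most $6d$ half-spaces have $\nu\le C$. For this class, the supremum exceeds $\eta$ with negligible probability. The same holds for $\mathbb P_N'$ and $v$, conditionally on $v$. Call a round *good* if both suprema are at most $\eta$ and the conclusion of Lemma 4 holds. Except with negligible probability, every round is good.

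In a good round, (2) gives $r(Q)\le\int_Q(\sqrt f-\sqrt v)^2$, and so

$$\sum_Qr(Q)\le C\{\mathcal E(A,t-1)+\theta\}.\tag{16}$$

Also, each piece $T$ of $Q$ satisfies $|\sqrt{f(T)}-\sqrt{v(T)}|\le\sqrt{r(Q)}+4\eta$. There are at most $n_0$ pieces, and the sum of $(\sqrt{f(T)}-\sqrt{g(T)})^2$ over them is at most $h^2(f,g)$. If $t\le m-1$, Lemmas 5(b) and 6 therefore give a constant $C_2\ge1$ such that

$$\mathcal E(A,t+1)\le C_2\Big\{m^{d(d+3)+1}\sum_{Q\cap\Omega\ne\emptyset}J(Q)r(Q)+\theta\Big\}.\tag{17}$$

Call $A$ *complete* if $\mathcal E(A,m-2)\le2C_2\theta$. If it is not complete, then

$$2\ge\mathcal E(A,0)\ge\dots\ge\mathcal E(A,m-2)\ge1/N.$$

Since $m\ge C_0\log N$, some $t\in\{1,\dots,m-3\}$ satisfies $\mathcal E(A,t+1)\ge\mathcal E(A,t-1)/2$. Step 1 draws this value with probability $1/m$. If it does so and the round is good, then (16) and (17) yield

$$\frac{\sum_{Q\cap\Omega\ne\emptyset}J(Q)r(Q)}{\sum_Qr(Q)}\ge m^{-C}.\tag{18}$$

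Define the gain $G_i$ of round $i$ to be $1$ if the round starts from a complete set or is not good. Otherwise, let $G_i=J(Q)/L$ if the chosen cell $Q$ meets $\Omega$, and $G_i=0$ if it does not. By Lemma 7, $0\le G_i\le1$.

Whether a round is good is decided before Step 3. Thus (18) shows that, given the sample and the earlier rounds, $G_i$ has mean at least $p=m^{-C}/L$. This bound does not involve $C_1$, which we now choose so that $S\ge m/p$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$\mathbb P\Big(\sum_{i=1}^SG_i\le1\Big)\le e\,(1-p/2)^S\le e^{1-m/2}.$$

If every round is good and none starts from a complete set, then $\sum_iG_i\le1$ by Lemma 7. Hence, except with negligible probability, a complete set occurs. Lemma 5(a) then gives $\mathcal E(A,m-1)\le C\theta$ for the final anchor set, and Lemma 4 gives $h^2(f,\hat f)\le C\theta$.

As $h^2\le2$ for PDFs, we conclude that $\mathbb E\,h^2(f,\hat f)\le C\theta$. The algorithm does not depend on $g$, so we may take the infimum over $g\in\mathcal M$. Finally, $Cn_0m\le n$ once the exponent in the statement of the theorem is large enough. □

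*Proof of Corollary 2.* On half of the sample, run both versions of the procedure for each $k\in\{1,2,4,\dots\}$ to which Theorem 2 applies. Treat the $O(\log N)$ outputs as fixed components, and fit their weights by EM on the other half. By Lemma 3, the risk is at most a constant times the smallest of their risks, plus $C(\log N)^2/N$. Rounding $k$ up to a power of two changes only the constants. For the remaining values of $k$, the ratio $n/N$ is bounded away from zero, and any PDF satisfies the claim. □

# 5 Conclusions

In fixed dimension, sampling the components of a normal mixture costs little in comparison with training them. The estimator of [16], with log-uniform bandwidths, needs only a polylogarithmic factor more components than an axis-aligned benchmark with balanced weights. Greedy sampling achieves the same against spherical benchmarks with arbitrary weights. Against general covariance matrices, it retains a nearly parametric rate in $N$ at a polynomial cost in $k$.

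The results also apply outside finite mixture models. Under smoothness, integrability and tail conditions, [18] approximates a $\beta$-smooth PDF to Hellinger distance $O(\sigma^\beta)$ by $\sigma^{-d}\mathrm{polylog}(1/\sigma)$ spherical components of scale $\sigma$, with means of polylogarithmic size. For any PDF with this property, rescale the data by $1/N$ about the center of the unit cube and take $\omega=N^2$. Corollary 2 then gives the rate $N^{-2\beta/(2\beta+d)}$ up to logarithms, in polynomial time and without knowledge of $\beta$.

Some limitations should be noted. Our exponents grow with $d$ and have not been optimized, so the greedy procedure is not practical as stated. The bounds depend on $\log\omega$, whereas the univariate results of [8] and [12] need no bound on the parameters. We measure misspecification in Hellinger distance, so our inequalities do not imply the total variation guarantee of [12]. Finally, we have not determined the smallest power of $k$ that a polynomial-time procedure can achieve in Theorem 2(b).
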